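# Detecting false data injection attacks without two-step honesty: error guarantees and minimax bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Ghosh and Chatterjee introduced a test that labels each measurement of a stochastic linear system as honest or corrupt. Their false positive bound requires two honest preceding measurements, sub-Gaussian noise and a drift condition, and it decays as the reciprocal of the threshold. This article treats fully observed linear systems, stable or not, with known dynamics and independent noise. The set of attacked instants may be any member of a known subset-closed family, including the family of all sets. We give a voting test whose false positive error, and whose false negative error for injections above twice the threshold, decay at a Gaussian rate for sub-Gaussian noise and quadratically for centred noise of finite variance. Among deterministic detectors, with a fixed public controller, its worst-case total error is within a factor 4 of the minimum for every symmetric noise law. For Gaussian noise, whenever the minimum is below that of a constant decision, the factor is 2. In that regime the test is exactly minimax against two-step honest attackers and against unrestricted attackers. For partially observed Gaussian systems, we determine the smallest detectable injection up to an additive term independent of the error levels.

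## 1 Introduction

A controller in a cyber-physical system (CPS) acts on measurements that travel over a network, where an intruder may rewrite them. Before using a measurement, the controller would like to know whether it is genuine. The natural check compares it with a prediction made from earlier measurements, but the intruder may have rewritten those too. A forged past can make a genuine sample look suspicious, which causes a *false positive error* (FPE). It can also make a forged sample look plausible, which causes a *false negative error* (FNE).

Das, Ghosh and Chatterjee [1] studied this problem for attackers with arbitrary information and proposed the detector AD-CPS. Their main result, [1, Theorem 4.1], uses a threshold proportional to $\sqrt{d\ln(1/\delta)}$ in dimension $d$ and bounds the FPE at time $t$ by

$$\delta+\frac{c_t}{\sqrt{\ln(1/\delta)}},\tag{1}$$

where $c_t$ depends on the plant and not on $\delta$. It assumes sub-Gaussian noise, a negative drift condition, and *two-step honesty*: the samples at times $t-1$ and $t-2$ are not attacked. The last assumption excludes the forged past described above.

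Here we remove that assumption and determine what its removal costs. The cost is governed by one integer $L$, the length of the longest interval ending at $t$ that two admissible attack schedules can cover together.

### Related work

Testing a one-step prediction residual is classical [2], and AD-CPS draws on an anomaly detector for drifting streams [3]. Since [1], OT-DETECT [4] has given a minimax test between Wasserstein neighbourhoods of nominal and attacked training data, with a false alarm bound for the attack-free regime. Bias injection attacks are treated in [5].

Voting among redundant sensors appears in [6], and sliding-window fault budgets in [7]. The condition that no two corruptible sets cover all participants comes from multiparty computation [8]. Its counting version underlies secure estimation with a fixed set of attacked sensors [9, 10], for which [11] finds optimal asymptotic error exponents in a static model. Filtering with randomly placed corruptions is studied in [12]. We borrow the voting and covering ideas, apply them across time, and seek the optimal error probability at a finite time.

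The closest lower bound we know is [13, Proposition 3]. For one standard Gaussian vector $X$ and data-dependent injections of norm exactly $\rho$, it bounds the total error below by $\mathsf P(\|X\|>\rho/2)$; see also [14]. Our bound for symmetric noise is a dynamic analogue, based on the sign reversal known from innovation attacks [15]. Our sharper bounds apply the Prékopa–Leindler and Ehrhard inequalities one time step at a time. Related dynamic views of functional inequalities appear in [16, 17].

### Contributions of the article

The first three items concern fully observed plants with known dynamics, independent noise and a known family of schedules.

- **False positive error.** Theorem 4.1 replaces (1) by $\delta$, with a closed-form threshold, for a new detector called WV-CPS. It needs neither two-step honesty nor stability. It also covers centred noise of finite variance and symmetric noise without moments.
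- **False negative error.** Theorem 5.1 gives the same bound for every injection larger than twice the threshold, whatever values were injected earlier.
- **Optimality.** Theorem 5.2 and Corollary 5.3 bound the error of every deterministic detector from below, using only causal attacks. The bounds match within a factor 4 for symmetric noise. For Gaussian noise they give the exact minimax error for the attackers of [1, Theorem 4.1] and for unrestricted attackers.
- **Partial observation.** For the Gaussian output model, which [1] examines by simulation, Theorem 6.1 gives upper and lower bounds with the same leading term as the error levels tend to zero.

### Organization

Section 2 poses the problem and §3 describes the detector. The main results are in §4 and §5, and §6 treats partial observation. Appendix A collects auxiliary lemmas, and Appendices B–D contain the proofs.

### Notations and symbols

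We write $[a:b]$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the Euclidean norm or the induced operator norm. The standard normal distribution function is $\Phi$. A random vector $w$ is *symmetric* if $w$ and $-w$ have the same law.

## 2 Preliminaries

### 2.1 System description and problem statement

Consider, for $s\ge0$,

$$x_{s+1}=Ax_s+Bu_s+w_{s+1},\qquad z_s=x_s+v_s,\qquad u_s=\pi_s(z_0,\dots,z_s).\tag{2}$$

Here $x_s\in\mathbb R^d$ is the state, $v_s$ is the injection, $z_s$ is the received measurement, and the $\pi_s$ are fixed Borel maps. We set $w_0:=x_0$, and we let $x_{-1},z_{-1},v_{-1},u_{-1}$ be zero. Thus $-1$ is a fictitious instant that is never attacked.

**Assumption 2.1.** The random vectors $w_0,w_1,\dots$ are independent.

The closed loop analysed in [1] is the case $(A,B)=(A_{\rm cl},0)$. Model (2) also lets corrupt data drive the plant.

Fix $t\ge0$, and let $\mathcal A:=\{s\in[0:t]:v_s\ne0\}$ be the *attack schedule*.

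**Definition 1.** A *schedule family* is a collection $\mathcal S$ of subsets of $[0:t]$ that contains $\{t\}$ and is closed under taking subsets.

A *detector* is a Borel map $\phi(z_0,\dots,z_t)\in\{0,1\}$, where $1$ means that $z_t$ is declared corrupt. For $\rho>0$, define

$$\begin{aligned}
\mathrm{FPE}(\phi)&:=\sup_v\ \mathsf P\big(\mathcal A\in\mathcal S,\ v_t=0,\ \phi=1\big),\\
\mathrm{FNE}_\rho(\phi)&:=\sup_v\ \mathsf P\big(\mathcal A\in\mathcal S,\ \|v_t\|>\rho,\ \phi=0\big).
\end{aligned}\tag{3}$$

A constant detector makes one of these zero, so they must be studied together. Put

$$R_\rho(\phi):=\mathrm{FPE}(\phi)+\mathrm{FNE}_\rho(\phi),\qquad R^*_\rho:=\inf_\phi R_\rho(\phi).$$

> **Q:** Given the plant (2) and a schedule family, how small can the two errors be made, and by which detector?

### 2.2 Information held by attackers and defenders

*Attackers.* The suprema in (3) run over all random sequences $v$ on the underlying probability space. Both the schedule and the injected values may depend on the whole noise sequence, including its future.

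Our lower bounds use only *causal* attacks, in which $v_s$ is a Borel function of $w_0,\dots,w_s$. An attacker who reads the state and knows the plant and controller can implement these. Secret randomized inputs, such as watermarks, lie outside this model.

*Defenders.* The detector of §3 uses $A$, $B$, $\mathcal S$, the past inputs, the received measurements and a threshold. The detectors competing in $R^*_\rho$ may also use the exact noise law.

## 3 Witness voting for cyber-physical systems (WV-CPS): intuition and discussions

### 3.1 Some preliminary observations

For $j\in[1:t+1]$, define the $j$-step test signal and the accumulated noise by

$$T_j:=z_t-A^jz_{t-j}-\sum_{i=1}^{j}A^{i-1}Bu_{t-i},\qquad m_j:=\sum_{i=0}^{j-1}A^iw_{t-i},$$

and let $m_0:=0$. Iterating (2) gives

$$T_j=m_j+v_t-A^jv_{t-j}.\tag{4}$$

**Definition 2.** The *depth* $L$ of $\mathcal S$ is the largest $\ell\in[1:t+1]$ such that $[t-\ell+1:t]$ lies in the union of two members of $\mathcal S$. The *witness set* is $J:=\{t-L\}$ if $t-L$ belongs to no member of $\mathcal S$, and $J:=[t-L:t-1]$ otherwise.

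Two properties follow.

- **(P1)** No two members of $\mathcal S$ cover $J\cup\{t\}$. This is immediate in the first case of the definition. In the second case $L\le t$, and it follows from the maximality of $L$.
- **(P2)** There are disjoint $S_0,S_1\in\mathcal S$ with $t\in S_1$ and $S_0\cup S_1=[t-L+1:t]$. Take two covering members and shrink them.

We call $w_{t-L+1},\dots,w_t$ the *recent noises*. They include $x_0$ when $L=t+1$.

### 3.2 Key intuition behind the test

Each instant $s\in J$ acts as a witness, and it *objects* to $z_t$ if $\|T_{t-s}\|>r$. By (4), an unattacked witness sees only $v_t$ plus noise.

Suppose the noise is small. If $v_t=0$, only attacked witnesses can object, so the objectors form an admissible schedule. If $v_t$ is large, every unattacked witness objects, and (P1) prevents the objectors from forming an admissible schedule.

Moreover, $m_1,m_2,\dots$ are partial sums of independent vectors. A maximal inequality therefore controls all witnesses at once, with no loss in their number.

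### 3.3 The algorithm

**Algorithm 1 (WV-CPS at time $t$, with threshold $r>0$).**

1. Observe $z_t$ and compute $T_{t-s}$ for each $s\in J$.
2. Form the set of objectors $D:=\{s\in J:\|T_{t-s}\|>r\}$.
3. Declare $z_t$ honest if $D\in\mathcal S$, and corrupt otherwise.

We denote this detector by $\phi_r$. The table lists the main examples.

| Admissible schedules | $L$ | $J$ | Declare corrupt when |
|---|---|---|---|
| No attack at $t-1$ or $t-2$, with $t\ge2$ | $1$ | $\{t-1\}$ | $\lVert T_1\rVert>r$ |
| At most $b\ge1$ attacks in any $W>2b$ consecutive instants, with $t\ge2b$ | $2b$ | $[t-2b:t-1]$ | more than $b$ witnesses object |
| At most $b\ge1$ attacks in any $W\le2b$ consecutive instants | $t+1$ | $\{-1\}$ | $\lVert T_{t+1}\rVert>r$ |
| All subsets of $[0:t]$ | $t+1$ | $\{-1\}$ | $\lVert T_{t+1}\rVert>r$ |

In the second row, two schedules can cover $2b$ consecutive instants but not $2b+1$. In the third row, the even instants and the odd instants are both admissible. With a single witness the algorithm is an ordinary residual test, and our contribution in that case is its optimality.

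## 4 Guarantees on false positive error

Define

$$p(r):=\mathsf P(\|m_L\|>r),\qquad \bar p(r):=\mathsf P\Big(\max_{s\in J}\|m_{t-s}\|>r\Big).$$

Given positive semidefinite matrices $\Sigma_s$, put $G_j:=\sum_{i=0}^{j-1}A^i\Sigma_{t-i}(A^i)^\top$.

**Theorem 4.1.** *Consider (2) under Assumption 2.1, with any schedule family. Then $\mathrm{FPE}(\phi_r)\le\bar p(r)$ for every $r>0$. Moreover, for $\delta\in(0,1)$ the following hold.*

*(a) Suppose the recent noises satisfy $\mathsf E\,e^{\theta^\top w_s}\le e^{\theta^\top\Sigma_s\theta/2}$ for all $\theta\in\mathbb R^d$. Then $\bar p(r)\le\delta$ whenever*

$$r\ge\sqrt{\operatorname{tr}G_L}+\sqrt{2\|G_L\|\ln(1/\delta)}.\tag{5}$$

*(b) Suppose the recent noises are centred, with covariances at most $\Sigma_s$. Then $\bar p(r)\le\delta$ whenever $r\ge\sqrt{\operatorname{tr}G_L/\delta}$.*

*(c) Suppose the recent noises are symmetric. Then $\bar p(r)\le2p(r)$.*

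The proof is in Appendix B.

**Remark 4.2 (Comparison with [1]).** The bound (1) is of order $1/r$ in the threshold, whereas (a) decays at a Gaussian rate. For two-step honest attackers and $\Sigma_t=\sigma I$, the right side of (5) is $\sqrt{\sigma d}+\sqrt{2\sigma\ln(1/\delta)}$, independently of the plant and its initial state.

If $A$ is Schur stable and the $\Sigma_s$ are bounded, then $G_L$ is bounded uniformly in $t$ and $L$. The threshold then stays bounded even when every past sample may be forged.

**Remark 4.3 (Why the test must change).** The test signal of AD-CPS simplifies to

$$\tfrac12\big(A_{\rm cl}z_{t-1}-z_t+(I-A_{\rm cl})z_{t-2}\big).\tag{6}$$

The matrices $A_{\rm cl}$ and $I-A_{\rm cl}$ cannot both vanish. One large injection at $t-1$ or $t-2$ therefore brings its false alarm probability arbitrarily close to one.

**Remark 4.4 (Conditional errors).** The proof places all false positives with $\mathcal A\in\mathcal S$ inside one event determined by the recent noises. The bound therefore also holds conditionally on $\{v_t=0\}$, provided that event has positive probability and is independent of the recent noises.

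## 5 Guarantees on false negative error and optimality

**Theorem 5.1.** *Consider (2) under Assumption 2.1, with any schedule family. For $\rho>r>0$,*

$$\mathrm{FNE}_\rho(\phi_r)\le\bar p(\rho-r).$$

*In particular, under the hypotheses and thresholds of Theorem 4.1(a) or (b), both $\mathrm{FPE}(\phi_r)$ and $\mathrm{FNE}_{2r}(\phi_r)$ are at most $\delta$.*

The size condition here involves only $v_t$. In [1, Theorem 5.2] it is imposed on the attack's contribution to (6), which vanishes for a constant bias of any size.

The next result shows that the dependence on $L$ cannot be avoided. Let $m_L'$ be an independent copy of $m_L$, and put $q(r):=\mathsf P(\|m_L-m_L'\|>r)$.

**Theorem 5.2.** *Consider (2) under Assumption 2.1, with any schedule family. Let $\rho>0$ and $p:=p(\rho/2)$. Every detector $\phi$ satisfies the following bounds, even when (3) is restricted to causal attacks.*

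*(a) If the recent noises are centred Gaussian, then $R_\rho(\phi)\ge\min\{1,2p\}$.*

*(b) If they have symmetric log-concave densities, then $R_\rho(\phi)\ge2p-p^2$.*

*(c) If they are symmetric, then $R_\rho(\phi)\ge p$.*

*(d) For arbitrary noise laws, $R_\rho(\phi)\ge q(\rho)$.*

**Corollary 5.3.** *In the setting of Theorem 5.2, write $R:=R_\rho(\phi_{\rho/2})$.*

*(a) For symmetric recent noises, $R\le4R^*_\rho$. If they also have log-concave densities, then $R\le\frac4{2-p}R^*_\rho$.*

*(b) For centred Gaussian recent noises, $R^*_\rho=1$ if $p\ge1/2$. If $p\le1/2$, then $2p\le R^*_\rho\le R\le4p$. If $p\le1/2$ and $J$ is a singleton, then*

$$R^*_\rho=R=2\,\mathsf P(\|m_L\|>\rho/2).$$

*(c) Suppose the recent noises are centred Gaussian with covariances $\Sigma_s$, and $\|G_{L-1}\|<\|G_L\|$. Then $R/(2p)\to1$ and $R^*_\rho/(2p)\to1$ as $\rho\to\infty$.*

*(d) For arbitrary noise laws, $q(\rho)\le R^*_\rho\le4q(\rho/2)$. The upper bound uses a version of Algorithm 1 recentred according to the noise law.*

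All three results are proved in Appendix C. The condition in (c) holds, for example, if $A$ is invertible and the $\Sigma_s$ are positive definite.

**Remark 5.4.** The detector $\phi_{\rho/2}$ does not depend on the noise law. One test is thus within a factor 4 of optimal for all symmetric laws simultaneously, including those without a mean. The exact formula in (b) covers the first, third and fourth rows of the table in §3.3. In particular, for Gaussian noise, a window budget with $b/W\ge1/2$ gives the same minimax error as no restriction at all.

**Remark 5.5 (A numerical illustration).** Take a scalar plant with nondegenerate centred Gaussian noise, and require both errors to be at most $0.01$. Theorem 5.2(a) forces $p(\rho/2)\le0.01$, while Theorems 4.1(c) and 5.1 show that $p(\rho/2)\le0.005$ suffices. The smallest feasible $\rho$ therefore lies between $5.15\sqrt{G_L}$ and $5.62\sqrt{G_L}$, for every such plant and every schedule family.

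## 6 Partially observed setting

Replace the measurement equation in (2) by

$$y_s=Cx_s+n_s,\qquad z_s=y_s+v_s,\tag{7}$$

where all the $w_s$ and $n_s$ are independent centred Gaussian vectors. By Lemma A.1 we may subtract the known response to the inputs and take $B=0$. Then $y=(y_0,\dots,y_t)$ is centred Gaussian.

Let $\mathcal U$ consist of the sets $S_0\cup S_1$ with $S_0,S_1\in\mathcal S$, $t\notin S_0$ and $t\in S_1$. For $U\in\mathcal U$, choose a linear map $K_U$ that uses only coordinates outside $U$ and satisfies

$$K_Uy=\mathsf E\big[y_t\mid y_s,\ s\in[0:t]\setminus U\big].$$

This is the Kalman predictor that skips the instants in $U$. Put

$$e_U:=y_t-K_Uy,\qquad \sigma_*^2:=\max_{U\in\mathcal U}\|\operatorname{Cov}(e_U)\|,$$

and let $M$ be a median of $\max_{U\in\mathcal U}\|e_U\|$.

The following test uses a bank of predictors, in the spirit of [10]. It declares $z_t$ honest exactly when some $S_0\in\mathcal S$ with $t\notin S_0$ satisfies

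$$\|z_t-K_{S_0\cup S_1}z\|\le r\quad\text{for every }S_1\in\mathcal S\text{ containing }t.\tag{8}$$

**Theorem 6.1.** *Consider the Gaussian model (7), with any schedule family for which $\sigma_*>0$. Let $\alpha,\beta\in(0,1/2]$, and write $\kappa_a:=\Phi^{-1}(1-a)$. Let $\rho^*(\alpha,\beta)$ be the infimum of all $\rho>0$ for which some detector has $\mathrm{FPE}\le\alpha$ and $\mathrm{FNE}_\rho\le\beta$. Then*

$$\sigma_*(\kappa_\alpha+\kappa_\beta)\le\rho^*(\alpha,\beta)\le\sigma_*(\kappa_\alpha+\kappa_\beta)+2M.$$

*Test (8) with $r=M+\sigma_*\kappa_\alpha$ achieves the upper bound. The lower bound holds even against deterministic attacks.*

The proof is in Appendix D. Since $M$ does not depend on $\alpha$ or $\beta$, the ratio of the two bounds tends to one as either level tends to zero. Test (8) enumerates pairs of schedules, so it may be expensive for large families.

## 7 Conclusion

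For fully observed plants with independent symmetric noise, the minimax error of certifying a measurement is determined, within a factor 4, by the tail of the $L$-step prediction noise. A vote among at most $L$ predictions attains this accuracy without an honest recent past or a stable plant.

We have not determined the exact minimax error for general families with several witnesses. It also remains to decide whether the additive term in Theorem 6.1 has the right order, and whether an efficient test achieves the same guarantee.

## A Auxiliary results

We use the following published facts.

**(F1) Lévy's inequality** [18, Proposition 2.3]. The partial sums $m_j$ of independent symmetric random vectors satisfy $\mathsf P(\max_{j\le\ell}\|m_j\|>r)\le2\,\mathsf P(\|m_\ell\|>r)$.

**(F2) The Prékopa–Leindler inequality** [19, Theorem 7.1]. If nonnegative integrable functions on $\mathbb R^n$ satisfy $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$.

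**(F3) Ehrhard's inequality for Borel sets** [20]. Let $\gamma$ be standard Gaussian measure on $\mathbb R^n$. If $E_1,E_2$ are Borel sets of positive measure and $E_3\supset\frac12(E_1+E_2)$ is Borel, then

$$\Phi^{-1}(\gamma(E_1))+\Phi^{-1}(\gamma(E_2))\le2\Phi^{-1}(\gamma(E_3)).$$

**(F4) Gaussian concentration** [18, §1.1]. If $N$ is a standard Gaussian vector, $f$ is $\sigma$-Lipschitz and $M$ is a median of $f(N)$, then $\mathsf P(f(N)>M+\sigma u)\le1-\Phi(u)$ for $u\ge0$.

**(F5) Measurable selection** [21, Lemma 7.30 and Propositions 7.44, 7.47, 7.48, 7.50]. Bounded lower semianalytic functions on Euclidean spaces include the bounded Borel functions and are universally measurable. This class is preserved by substituting Borel maps, by taking the infimum over one variable, and by integrating one variable against a Borel probability measure. Such an infimum has a universally measurable $\varepsilon$-minimizer for every $\varepsilon>0$. Compositions of universally measurable maps are universally measurable.

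**Lemma A.1.** *In either observation model, the achievable pairs of errors are the same as for $B=0$. This also holds when attacks are restricted to be causal or deterministic.*

*Proof.* Let $c_0=0$ and $c_{s+1}=Ac_s+Bu_s$. Put $\tilde x_s=x_s-c_s$ and $\tilde z_s=z_s-Cc_s$, with $C=I$ in model (2). The pair $(\tilde x,\tilde z)$ obeys the model with $B=0$, with the same noise and the same attack.

Since $c_s$ is a Borel function of $z_0,\dots,z_{s-1}$, the map $z\mapsto\tilde z$ can be inverted recursively, and its inverse is Borel. It therefore puts the detectors of the two models in one-to-one correspondence. ∎

**Lemma A.2.** *Assume the hypothesis of Theorem 4.1(a). Let $\ell\le L$, $\tau:=\operatorname{tr}G_\ell$ and $\lambda:=\|G_\ell\|>0$. For $r>\sqrt\tau$,*

$$\mathsf P\Big(\max_{j\le\ell}\|m_j\|>r\Big)\le\exp\Big(-\frac{(r-\sqrt\tau)^2}{2\lambda}\Big).$$

*Proof.* The hypothesis forces the recent noises to be centred, so $(m_j)_{j\le\ell}$ is a martingale. Independence gives $\mathsf E\,e^{\theta^\top m_\ell}\le e^{\theta^\top G_\ell\theta/2}$.

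We use Gaussian linearization, as in [22]. For an independent standard Gaussian vector $N$ and $0<\eta<1/\lambda$,

$$\mathsf E\,e^{\eta\|m_\ell\|^2/2}=\mathsf E\,e^{\sqrt\eta\,N^\top m_\ell}\le\mathsf E\,e^{\eta N^\top G_\ell N/2}=\det(I-\eta G_\ell)^{-1/2}\le\exp\Big(\frac{\eta\tau}{2(1-\eta\lambda)}\Big).$$

The last step uses $-\ln(1-x)\le x/(1-x)$. Doob's inequality for the submartingale $e^{\eta\|m_j\|^2/2}$ bounds the required probability by

$$\exp\Big(\frac{\eta\tau}{2(1-\eta\lambda)}-\frac{\eta r^2}2\Big).$$

Choosing $\eta$ so that $1-\eta\lambda=\sqrt\tau/r$ gives the assertion. ∎

Let $\psi$ be $\ln$ or $\Phi^{-1}$, with $\psi(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. Call a triple $(a_1,a_2,a_3)\in[0,1]^3$ *$\psi$-bounded* if

$$a_1a_2=0\quad\text{or}\quad\psi(a_1)+\psi(a_2)\le2\psi(a_3).$$

This always holds when $a_3=1$, and it is preserved when $a_1$ or $a_2$ decreases.

**Lemma A.3.** *Let $\mu$ be a probability measure on $\mathbb R^d$. Suppose that either $\mu$ has a symmetric log-concave density and $\psi=\ln$, or $\mu$ is centred Gaussian and $\psi=\Phi^{-1}$. Let $F_1,F_2,F_3:\mathbb R^d\to[0,1]$, with $F_1,F_2$ universally measurable and $F_3$ Borel. If*

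$$\big(F_1(w),\,F_2(w'),\,F_3(\tfrac{w-w'}2)\big)$$

*is $\psi$-bounded for all $w,w'$, then so is $(\int F_1\,d\mu,\int F_2\,d\mu,\int F_3\,d\mu)$.*

*Proof.* Replace $F_1,F_2$ by nonnegative Borel minorants with the same integrals. We may assume that both integrals are positive.

In the first case, let $\varrho$ be the density. Apply (F2) to $F_1(w)\varrho(w)$, $F_2(-w)\varrho(w)$ and $F_3(w)\varrho(w)$. Its hypothesis follows from the log-concavity of $\varrho$. By symmetry, the second function integrates to $\int F_2\,d\mu$.

In the second case, composing the $F_i$ with a linear map reduces the claim to standard Gaussian $\mu$. Define subsets of $\mathbb R^{d+1}$ by

$$E_1=\{(w,\xi):\xi<\psi(F_1(w))\},\quad E_2=\{(w,\xi):\xi<\psi(F_2(-w))\},\quad E_3=\{(w,\xi):\xi<\psi(F_3(w))\}.$$

Then $\gamma(E_i)=\int F_i\,d\mu$. If $(w,\xi)\in E_1$ and $(w',\xi')\in E_2$, then $F_1(w)F_2(-w')>0$, and the hypothesis gives $\frac{\xi+\xi'}2<\psi(F_3(\frac{w+w'}2))$. Hence $\frac12(E_1+E_2)\subset E_3$, and (F3) applies. ∎

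**Lemma A.4.** *Suppose $(a_1,a_2,1-p)$ is $\psi$-bounded. Then $2-a_1-a_2$ is at least $2p-p^2$ if $\psi=\ln$, and at least $\min\{1,2p\}$ if $\psi=\Phi^{-1}$.*

*Proof.* For $\psi=\ln$, we have $a_1+a_2\le1+a_1a_2\le1+(1-p)^2$.

For $\psi=\Phi^{-1}$, the claim is clear if $a_1a_2=0$ or $p=0$. Otherwise all three values of $\psi$ are finite. Write $\{a_1,a_2\}=\{\Phi(c+u),\Phi(c-u)\}$ with $u\ge0$ and $c\le\Phi^{-1}(1-p)$.

If $c\le0$, then $a_1+a_2\le\Phi(u)+\Phi(-u)=1$. If $c>0$, then $\Phi(c+u)+\Phi(c-u)$ is nonincreasing in $u\ge0$, so $a_1+a_2\le2\Phi(c)\le2(1-p)$. ∎

## B Proof of Theorem 4.1

Suppose that $\mathcal A\in\mathcal S$, $v_t=0$ and $\max_{s\in J}\|m_{t-s}\|\le r$. For $s\in J\setminus\mathcal A$, identity (4) gives $T_{t-s}=m_{t-s}$, so $s\notin D$. Thus $D\subset\mathcal A$, which implies $D\in\mathcal S$ and $\phi_r=0$. The argument is pathwise, so $\mathrm{FPE}(\phi_r)\le\bar p(r)$.

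Next, $J\subset[t-L:t-1]$ gives $\bar p(r)\le\mathsf P(\max_{j\le L}\|m_j\|>r)$.

Part (a) follows from Lemma A.2, or trivially if $G_L=0$, since then $m_1,\dots,m_L$ vanish almost surely. For (b), Doob's inequality for the submartingale $\|m_j\|^2$ gives

$$\bar p(r)\le\mathsf E\|m_L\|^2/r^2\le\operatorname{tr}G_L/r^2.$$

Part (c) is (F1). ∎

## C Proofs of the results in §5

### C.1 Proof of Theorem 5.1

Suppose that $\mathcal A\in\mathcal S$, $\|v_t\|>\rho$ and $\max_{s\in J}\|m_{t-s}\|\le\rho-r$. For $s\in J\setminus\mathcal A$, identity (4) gives

$$\|T_{t-s}\|\ge\|v_t\|-\|m_{t-s}\|>r.$$

Since also $t\in\mathcal A$, we obtain $J\cup\{t\}\subset D\cup\mathcal A$. By (P1), $D\notin\mathcal S$, so $\phi_r=1$. ∎

### C.2 Proof of Theorem 5.2

By Lemma A.1, take $B=0$. Fix a detector $\phi$, put $k:=t-L$, and take $S_0,S_1$ from (P2). We construct two attacks, with attack $i$ supported on $S_i$. Both have admissible schedules, and attack 0 has $v_t=0$.

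**Parts (c) and (d).** Let $x'$ be the trajectory driven by $w_0,\dots,w_k,w'_{k+1},\dots,w'_t$. In (c), take $w'_s=-w_s$. In (d), let the $w'_s$ be an independent copy of the recent noises. In both cases $(x,x')$ and $(x',x)$ have the same law, and $x'_s=x_s$ for $s\le k$.

Attack $i$ transmits $x'_s$ for $s\in S_i$ and $x_s$ otherwise. It is causal in (c). In (d) it is causal for each fixed value of the copy, so the suprema in (3) dominate its errors averaged over the copy.

Let $Z(x,x')$ be the sequence received under attack 0. The sequence received under attack 1 is then $Z(x',x)$. The event $E:=\{\|x_t-x_t'\|>\rho\}$ is unchanged when $x$ and $x'$ are exchanged. Consequently,

$$R_\rho(\phi)\ge\mathsf P\big(E,\ \phi(Z(x,x'))=1\big)+\mathsf P\big(E,\ \phi(Z(x',x))=0\big)=\mathsf P(E).$$

Finally, $x_t-x'_t$ equals $2m_L$ in (c) and $m_L-m_L'$ in (d).

**Parts (a) and (b).** Take $\psi=\Phi^{-1}$ in (a) and $\psi=\ln$ in (b). Let $\mu_s$ be the law of $w_s$.

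*Step 1: the attackers' value functions.* For a received history $\zeta=(\zeta_0,\dots,\zeta_t)$ and a state $x$, set

$$f^0_t(\zeta,x):=1-\phi(\zeta),\qquad f^1_t(\zeta,x):=1-(1-\phi(\zeta))\,\mathbf 1\{\|\zeta_t-x\|>\rho\}.$$

These indicate that the detector survives attack 0 and attack 1, respectively. For $s=t,\dots,k+1$, for $i\in\{0,1\}$, and for a history $\zeta=(\zeta_0,\dots,\zeta_{s-1})$, define

$$\bar f^i_s(\zeta,x):=\begin{cases}\inf_{y\in\mathbb R^d}f^i_s((\zeta,y),x),&s\in S_i,\\ f^i_s((\zeta,x),x),&s\notin S_i,\end{cases}$$

$$f^i_{s-1}(\zeta,x):=\int\bar f^i_s(\zeta,Ax+w)\,\mu_s(dw).$$

By (F5), all these functions are lower semianalytic, with values in $[0,1]$.

For $s\in[k:t]$, also define the Borel function

$$h_s(e):=\mathsf P\big(\|A^{t-s}e+m_{t-s}\|\le\rho/2\big).$$

Since $m_{t-s+1}=m_{t-s}+A^{t-s}w_s$, with independent summands, we have

$$h_{s-1}(e)=\int h_s(Ae+w)\,\mu_s(dw)\quad(k<s\le t),\qquad h_k(0)=1-p.\tag{9}$$

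*Step 2: backward induction.* Consider the following statements, each asserted for all $\zeta,x,x'$.

- $\bar H_s$: the triple $\big(\bar f^0_s(\zeta,x),\bar f^1_s(\zeta,x'),h_s(\frac{x-x'}2)\big)$ is $\psi$-bounded.
- $H_s$: the triple $\big(f^0_s(\zeta,x),f^1_s(\zeta,x'),h_s(\frac{x-x'}2)\big)$ is $\psi$-bounded.

We first prove $\bar H_t$. If $\|x-x'\|\le\rho$, the third entry is $1$. Otherwise, since $t\in S_1\setminus S_0$, choosing $y=x$ in the infimum gives

$$\bar f^0_t(\zeta,x)=1-\phi(\zeta,x),\qquad\bar f^1_t(\zeta,x')\le\phi(\zeta,x).$$

As $\phi$ takes only the values $0$ and $1$, one of these two entries is zero.

Next, $\bar H_s$ implies $H_{s-1}$ for $k<s\le t$. Apply Lemma A.3 with $\mu=\mu_s$ and

$$F_1(w)=\bar f^0_s(\zeta,Ax+w),\quad F_2(w)=\bar f^1_s(\zeta,Ax'+w),\quad F_3(w)=h_s\big(A\tfrac{x-x'}2+w\big).$$

The hypothesis of the lemma is $\bar H_s$. By (9), its conclusion is $H_{s-1}$.

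Finally, $H_s$ implies $\bar H_s$ for $k<s<t$. Such an $s$ lies in exactly one of $S_0,S_1$. Put $y=x'$ if $s\in S_0$, and $y=x$ if $s\in S_1$. In either case,

$$\bar f^0_s(\zeta,x)\le f^0_s((\zeta,y),x),\qquad\bar f^1_s(\zeta,x')\le f^1_s((\zeta,y),x').$$

Both right sides use the same history, so $H_s$ applies.

It follows that $H_k$ holds. Evaluate it on the true trajectory, with $\zeta=(x_0,\dots,x_k)$ and $x=x'=x_k$; the history is empty if $k=-1$. Writing $V_i:=f^i_k(\zeta,x_k)$, we conclude that $(V_0,V_1,1-p)$ is $\psi$-bounded for every realization.

*Step 3: realizing the values by causal attacks.* Fix $\varepsilon>0$. At each $s\in S_i$, let attack $i$ transmit an $\varepsilon$-minimizer in the definition of $\bar f^i_s$, evaluated at the received history and the current state. At other instants it transmits the true state.

By (F5), each $v_s$ is a universally measurable function of $w_0,\dots,w_s$. Changing it on a null set makes it Borel, so the attack is causal.

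Write $z_{0:s}=(z_0,\dots,z_s)$. Since $w_s$ is independent of $(z_{0:s-1},x_{s-1})$, under attack $i$ we have

$$\mathsf E f^i_s(z_{0:s},x_s)\le\mathsf E\bar f^i_s(z_{0:s-1},x_s)+\varepsilon=\mathsf Ef^i_{s-1}(z_{0:s-1},x_{s-1})+\varepsilon$$

for $k<s\le t$. Iterating gives

$$\mathrm{FPE}(\phi)\ge1-\mathsf EV_0-L\varepsilon,\qquad\mathrm{FNE}_\rho(\phi)\ge1-\mathsf EV_1-L\varepsilon.$$

Letting $\varepsilon\downarrow0$ yields $R_\rho(\phi)\ge\mathsf E[2-V_0-V_1]$. Lemma A.4 now proves (a) and (b). ∎

### C.3 Proof of Corollary 5.3

Put $r=\rho/2$. Theorems 4.1 and 5.1 give $R\le2\bar p(r)$. This is at most $4p$ for symmetric noise, and it equals $2p$ when $J=\{t-L\}$. Also, a constant detector shows that $R^*_\rho\le1$. Together with Theorem 5.2, these facts prove (a) and (b).

For (c), note that

$$\bar p(r)\le p(r)+\mathsf P\Big(\max_{j\le L-1}\|m_j\|>r\Big).$$

The last term is zero if $G_{L-1}=0$. Otherwise Lemma A.2 bounds it by $\exp\big(-r^2/(2\|G_{L-1}\|)+O(r)\big)$. Projecting $m_L$ on a leading eigenvector of $G_L$ gives

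$$p(r)\ge2\big(1-\Phi(r/\|G_L\|^{1/2})\big)=\exp\big(-r^2/(2\|G_L\|)+O(\ln r)\big).$$

Hence $\bar p(r)/p(r)\to1$. The claim follows from $2p\le R^*_\rho\le R\le2\bar p(r)$, which holds for large $\rho$.

For (d), only the upper bound remains. Let $(m'_j)_{j\le L}$ be an independent copy of $(m_j)_{j\le L}$. The increments of $m_j-m_j'$ are independent and symmetric. By (F1) and Fubini's theorem, some deterministic vectors $\bar m_1,\dots,\bar m_L$ satisfy

$$\mathsf P\Big(\max_{1\le j\le L}\|m_j-\bar m_j\|>r\Big)\le2q(r).$$

Run Algorithm 1 with $T_j-\bar m_j$ in place of $T_j$. The pathwise arguments of Appendix B and §C.1 apply with $m_j-\bar m_j$ in place of $m_j$, so each error is at most $2q(r)$. ∎

## D Proof of Theorem 6.1

**Upper bound.** Put $Y:=\max_{U\in\mathcal U}\|e_U\|$, and suppose $\mathcal A\in\mathcal S$. Whenever $U\supset\mathcal A$, the map $K_U$ uses only honest samples, so

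$$z_t-K_Uz=e_U+v_t.$$

If $v_t=0$ and $Y\le r$, then (8) holds with $S_0=\mathcal A$. If $\|v_t\|>\rho$ and $Y\le\rho-r$, then $S_1=\mathcal A$ violates (8) for every $S_0$. The two errors are therefore at most $\mathsf P(Y>r)$ and $\mathsf P(Y>\rho-r)$.

Write $e_U=Q_UN$ for a common standard Gaussian vector $N$. Then $\|Q_U\|^2=\|\operatorname{Cov}(e_U)\|$, so $Y$ is a $\sigma_*$-Lipschitz function of $N$. Apply (F4) with $r=M+\sigma_*\kappa_\alpha$ and $\rho-r=M+\sigma_*\kappa_\beta$.

**Lower bound.** Choose $U=S_0\cup S_1$ attaining $\sigma_*$, and shrink $S_0$ so that the two sets are disjoint. Let $\theta$ be a unit leading eigenvector of $\operatorname{Cov}(e_U)$. Define

$$\xi:=\theta^\top e_U/\sigma_*,\qquad\Delta:=\mathsf E[\xi y].$$

Then $\xi$ is standard normal, and $y=\xi\Delta+y^\perp$ with $y^\perp$ independent of $\xi$. Since $e_U$ is independent of the outputs outside $U$, we have $\Delta_s=0$ for $s\notin U$, and $\Delta_t=\mathsf E[\xi e_U]=\sigma_*\theta$.

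Let $\Delta^i$ agree with $\Delta$ on $S_i$ and vanish elsewhere, so that $\Delta=\Delta^0+\Delta^1$. Suppose $\phi$ has $\mathrm{FPE}\le\alpha$ and $\mathrm{FNE}_\rho\le\beta$. Fix $c>\rho/\sigma_*$, and put $\chi(y):=\phi(y-c\Delta^0)$.

The deterministic attack $-c\Delta^0$ has $v_t=0$, while the attack $c\Delta^1$ has $\|v_t\|=c\sigma_*>\rho$. Therefore

$$\mathsf E\chi(y)\le\alpha,\qquad1-\mathsf E\chi(y+c\Delta)\le\beta.$$

Passing from $y$ to $y+c\Delta$ shifts $\xi$ by $c$ and leaves $y^\perp$ unchanged. The Neyman–Pearson lemma gives $\beta\ge\Phi(\kappa_\alpha-c)$, that is, $c\ge\kappa_\alpha+\kappa_\beta$. Letting $c\downarrow\rho/\sigma_*$ completes the proof. ∎
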